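\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\KL}[2]{D_{\text{KL}}[#1\,\|\,#2]}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\veps}{\boldsymbol{\varepsilon}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vSigma}{\mathbf{\Sigma}}
\newcommand{\T}{^{\rm T}}

\begin{document}

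\begin{center}
{\LARGE A short proof of the equivalence theorem for\\[2mm]
PCA of Gaussian process posteriors}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
This paper gives a short proof of the theorem of Ishibashi and Akaho that principal component analysis of Gaussian process posteriors with a common prior can be carried out on the training inputs alone. The difficulty is to rule out a better subspace among Gaussians whose conditional distribution at the test inputs differs from that of the prior. We do this by substituting the prior's conditional mean for the test values in each density. The substitution is linear in the natural parameters and never increases the objective, so the theorem follows from one identity for the Kullback--Leibler divergence. The proof uses no matrix inversion identities, dual coordinates or gradients. It applies to global minimizers, and it determines exactly the ranks for which every minimizer comes from the reduced problem.

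\section{Introduction}

When many related regression tasks each have few observations, prediction can be improved by learning what the tasks have in common. \citet{IA} do this for Gaussian process (GP) regression by fitting a low-dimensional flat subspace to the posteriors of the tasks. They call this form of principal component analysis (PCA) GP-PCA.

A GP posterior describes function values at arbitrarily many test inputs, so the fitting problem has no fixed dimension. The method therefore rests on an equivalence theorem \citep[Theorem~3]{IA}. It says that, if the tasks share a prior, the optimal subspace for any test set is an affine image of the optimal subspace for the training inputs. The original argument uses four lemmas, supported by an appendix of matrix identities.

In this study, we derive the theorem from one elementary lemma. The lemma provides an affine map in the opposite direction, which turns any candidate solution of the large problem into a candidate for the small problem that is at least as good. The whole proof is Section~\ref{sec_proof} together with Appendix~\ref{sec_appendix}. Beyond basic properties of Gaussian vectors, it uses only the fact that the Kullback--Leibler (KL) divergence between distinct distributions is positive.

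Section~2 recalls GP posteriors and compares the original argument with ours. Section~3 describes PCA for Gaussian distributions. Section~4 states and proves the theorem. Section~5 treats two variants and discusses related works, and Section~6 concludes.

\section{Conventional proof of the equivalence and our approach}

\subsection{Gaussian process posteriors}

Consider $I$ tasks with finite input sets $X_i$ and outputs $\vy_i$, which are the values $f(X_i)$ observed with independent Gaussian noise of variance $\beta^{-1}$. Put $X=\bigcup_i X_i$, and let $X_+$ be any nonempty finite set of further inputs. Write $\vf=f(X)$ and $\vf_+=f(X_+)$.

All tasks have the same GP prior. As in \citet{IA}, its covariance matrix on $X\cup X_+$ is taken to be nonsingular. The conditional density of the prior then has the form
\begin{equation*}
    r(\vf_+\mid\vf)=\cN(\vf_+\mid\vm(\vf),\vC),
\end{equation*}
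where $\vm$ is an affine function and $\vC$ is a positive-definite matrix that does not depend on $\vf$ \citep{RW}. We will not need formulas for $\vm$ or $\vC$.

Let $p_i(\vf)$ be the Gaussian posterior of $\vf$ in task $i$. The likelihood does not involve $\vf_+$, so the posterior of $(\vf,\vf_+)$ is $p_i(\vf)\,r(\vf_+\mid\vf)$.

\subsection{Conventional proof}

\citet{IA} study the map $q\mapsto q\,r$. They show by matrix computations that it is affine both in natural parameters and in moment parameters (their Lemmas~1 and~4, with Lemmas~5--8), and they check that it preserves the KL divergence (their Lemma~2). This settles the problem among subspaces whose members all have the conditional $r$.

For the remaining subspaces, their Lemma~3 splits a pair of dual coordinate systems and shows that the constrained optimum is a stationary point of the unconstrained objective. The objective is not jointly convex in the basis and the weights, so stationarity alone does not establish global optimality.

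\subsection{Our approach}

We compare values of the objective directly. For this we need to remove $\vf_+$ from an arbitrary Gaussian density $Q(\vf,\vf_+)$ while keeping flat subspaces flat. Integrating out $\vf_+$ does not do this, because the marginal precision is a Schur complement, which is nonlinear in the joint precision. Instead, we \emph{substitute} $\vf_+=\vm(\vf)$, which is a linear operation on $\log Q$.

\section{Dimensionality reduction for Gaussian distributions}

\subsection{Flat subspaces}

Let $\cS$ be the set of nondegenerate Gaussian densities of $\vf$, and let $V$ be the vector space of polynomials in $\vf$ of degree at most two, modulo constants. The natural parameter, or \emph{e-coordinate}, of $q=\cN(\vmu,\vSigma)$ is $(\vSigma^{-1}\vmu,-\frac12\vSigma^{-1})$. This is just the list of nonconstant coefficients of $\log q$. We therefore identify $q$ with $\log q\in V$, so that $\cS$ becomes the open set of strictly concave quadratics. The words ``affine'' and ``span'' refer to this identification, and spans are always affine spans.

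An $L$-dimensional \emph{e-flat subspace} of $\cS$ is a nonempty set $A\cap\cS$, where $A$ is an $L$-dimensional affine subspace of $V$. The \emph{rank} of a tuple of points is the dimension of its span.

\subsection{PCA in the e-coordinate}
\label{sec_epca}

Fix $L$ with $0\le L\le\dim\cS$. Given $p_1,\ldots,p_I\in\cS$, e-PCA \citep{Collins,Akaho} chooses an offset $\vu_0$, basis vectors $\vu_1,\ldots,\vu_L$ and weights $w_{il}$ so that the points $q_i=\vu_0+\sum_l w_{il}\vu_l\in\cS$ minimize
\begin{equation}
    E(\vq)=\sum_{i=1}^I\KL{p_i}{q_i},
    \qquad \KL{p}{q}=\int p\log\frac{p}{q}.
    \label{eq_E}
\end{equation}
The tuples $\vq=(q_1,\ldots,q_I)\in\cS^I$ obtainable in this way are those of rank at most $L$. We call them \emph{fits}. A fit is \emph{optimal} if it minimizes $E$ among all fits. An $L$-dimensional e-flat subspace solves e-PCA exactly when it contains an optimal fit, and we then call the subspace \emph{optimal}.

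\section{Equivalence theorem for GP-PCA}

\subsection{Definition of GP-ePCA and statement of the theorem}

Define $\cS^\ast$ and $V^\ast$ in the same way as $\cS$ and $V$, with $(\vf,\vf_+)$ in place of $\vf$.

\begin{definition}
For $q\in\cS$, put
\begin{equation*}
    (\cL q)(\vf,\vf_+)=q(\vf)\,r(\vf_+\mid\vf).
\end{equation*}
The space of GP posteriors is $\cT^\ast=\cL(\cS)$.
\end{definition}

\begin{definition}
GP-ePCA$(\cS)$ is the problem of minimizing Eq.~\eqref{eq_E} over fits in $\cS$. GP-ePCA$(\cS^\ast)$ is the problem of minimizing
\begin{equation*}
    E^\ast(\vQ)=\sum_{i=1}^I\KL{\cL p_i}{Q_i}
\end{equation*}
over fits $\vQ=(Q_1,\ldots,Q_I)$ in $\cS^\ast$, with the same $L$.
\end{definition}

Let $d$ be the rank of the data $(p_1,\ldots,p_I)$.

\begin{theorem}
\label{main_theorem}
The map $\cL:\cS\to\cT^\ast$ is affine and injective. For every optimal subspace $\cM_e$ of GP-ePCA$(\cS)$,
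\begin{equation}
    \cM^\ast_e=\cL(\cM_e)
    \label{eq_main}
\end{equation}
is an optimal subspace of GP-ePCA$(\cS^\ast)$. Conversely, if $L\le d$, every optimal subspace of GP-ePCA$(\cS^\ast)$ arises in this way.
\end{theorem}

Since GP-ePCA$(\cS)$ does not involve $X_+$, one subspace $\cM_e$ serves for all test sets. The condition $L\le d$ does not appear in \citet{IA}, but the converse is false whenever it fails. We show this in Section~\ref{sec_scope}.

\subsection{Proof of Theorem~\ref{main_theorem}}
\label{sec_proof}

Maps act on tuples entry by entry. We obtain the theorem from two statements:
\begin{enumerate}
    \item[(S1)] The optimal fits in $\cS^\ast$ are exactly the tuples $\cL\vq$ with $\vq$ an optimal fit in $\cS$.
    \item[(S2)] If $L\le d$, every optimal fit in $\cS$ has rank exactly $L$.
\end{enumerate}
For $Q\in\cS^\ast$, define a density $\cR Q$ by
\begin{equation*}
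    (\cR Q)(\vf)\propto Q(\vf,\vm(\vf)).
\end{equation*}

\begin{lemma}
\label{lemma_main}
The maps $\cL:\cS\to\cS^\ast$ and $\cR:\cS^\ast\to\cS$ are well defined, and they extend to affine maps between $V$ and $V^\ast$ with $\cR\cL=\mathrm{id}$. For all $p\in\cS$ and $Q\in\cS^\ast$,
\begin{equation}
    \KL{\cL p}{Q}=\KL{p}{\cR Q}+\KL{\cL\cR Q}{Q}.
    \label{eq_identity}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{sec_appendix}.
\end{proof}

\begin{proof}[Proof of (S1)]
Affine maps do not increase rank, so $\cL$ and $\cR$ send fits to fits. Summing Eq.~\eqref{eq_identity} over the tasks gives
\begin{equation}
    E^\ast(\vQ)=E(\cR\vQ)+\sum_{i=1}^I\KL{\cL\cR Q_i}{Q_i}.
    \label{eq_sum}
\end{equation}
In particular, $E^\ast(\vQ)\ge E(\cR\vQ)$ and $E^\ast(\cL\vq)=E(\vq)$, so the two problems have the same infimum. By Eq.~\eqref{eq_sum}, a fit $\vQ$ attains it if and only if $\cR\vQ$ is optimal and $\vQ=\cL\cR\vQ$.
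\end{proof}

\begin{proof}[Proof of (S2)]
If a fit $\vq$ has rank less than $L\le d$, then $q_j\ne p_j$ for some $j$. Replacing $q_j$ by $p_j$ raises the rank by at most one and strictly lowers $E$. Hence $\vq$ is not optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_theorem}]
By Lemma~\ref{lemma_main}, $\cL$ is affine and injective, and $\cL\vxi\in\cS^\ast$ implies $\vxi=\cR\cL\vxi\in\cS$. Thus $\cL(A\cap\cS)=\cL(A)\cap\cS^\ast$ for every affine subspace $A\subset V$, so $\cL$ maps each $L$-dimensional e-flat subspace onto an $L$-dimensional e-flat subspace. If $\cM_e$ contains an optimal fit, so does $\cL(\cM_e)$, by (S1).

Conversely, let $L\le d$ and let $\cM^\ast_e$ be optimal. By (S1), it contains $\cL\vq$ for some optimal fit $\vq$. By (S2), $\vq$ spans an $L$-dimensional e-flat subspace $\cM_e$, which is optimal. The $L$-dimensional e-flat subspaces $\cM^\ast_e$ and $\cL(\cM_e)$ both contain the rank-$L$ tuple $\cL\vq$, so they coincide.
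\end{proof}

\subsection{Excess rank and multiple minimizers}
\label{sec_scope}

\citet{IA} assert Eq.~\eqref{eq_main} for minimizers $\cM^\ast_e$ and $\cM_e$ without discussing uniqueness. If $\cM^\ast_e$ is unique, their assertion is the first half of Theorem~\ref{main_theorem}. Uniqueness can fail in two ways.

\paragraph{Excess rank.}
Let $L>d$. The data then form a fit with objective value zero, so every $L$-dimensional e-flat subspace through $\cL p_1,\ldots,\cL p_I$ is optimal. There is a spare dimension, so one such subspace also passes through a Gaussian whose conditional is not $r$. That subspace is not the image of any map into $\cT^\ast$. The condition $L\le d$ in the converse is therefore necessary, for every dataset. Only unused directions are affected, since (S1) holds for all $L$.

The condition is mild. Suppose that each task has an input $x$ used by no other task. Then its log-likelihood $-\frac{\beta}{2}\|\vy_i-f(X_i)\|^2$ contains a monomial $f(x)^2$ that is absent from the others. The log-likelihoods are thus linearly independent in $V$, so $d=I-1$, and the condition reads $L<I$.

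\paragraph{Ties.}
Let $L\le d$, and suppose that several subspaces are optimal. Theorem~\ref{main_theorem} says that $\cL$, which is the map used by \citet{IA}, matches the optimal subspaces of the two problems one to one. To relate an unmatched pair, the map must depend on the pair. Write $\cM^\ast_e=\cL(\cM'_e)$, and precede $\cL$ by an affine bijection of $V$ that takes the span of $\cM_e$ to that of $\cM'_e$. This gives Eq.~\eqref{eq_main} for the full spans, which is how flat subspaces are defined in their Section~3.1. The auxiliary bijection acts on coordinates and need not preserve positive definiteness.

\section{Variants of GP-ePCA}

\subsection{GP-mPCA}

\citet{IA} also assert the equivalence for the dual method, GP-mPCA. There the coordinates are the first and second moments, and the arguments of each divergence in $E$ and $E^\ast$ are interchanged. In this case we let $\cR Q$ be the marginal of $\vf$ under $Q$.

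The map $\cR$ deletes coordinates, and $\cR\cL=\mathrm{id}$. The map $\cL$ is affine in the moments, because under $\cL q$ the vector $\vf_+$ is $\vm(\vf)$ plus independent noise with a fixed law. Since $\cL\cR Q/\cL p=\cR Q/p$, we have
\begin{equation*}
    \KL{Q}{\cL p}=\KL{\cR Q}{p}+\KL{Q}{\cL\cR Q}.
\end{equation*}
These facts replace Lemma~\ref{lemma_main}, and the argument of Section~\ref{sec_proof} applies, with ranks measured in the moment coordinates.

\subsection{Sparse GP-ePCA}

The proof allows arbitrary $p_i\in\cS$. We may therefore take $X$ to be a common set of inducing points and $\cL p_i$ to be the variational posteriors of \citet{Titsias}. Theorem~\ref{main_theorem} holds for these as well.

\subsection{Related works}

The problem, the map $\cL$ and the equivalence statement are due to \citet{IA}, and we know of no proof other than theirs.

Decompositions such as Eq.~\eqref{eq_identity} are well known. It is an instance of the Pythagorean identity for information projections \citep{Csiszar,Amari}, with $\cL\cR Q$ the projection of $Q$ onto $\cT^\ast$. Averaging a log-density over the prior conditional, as we do in Appendix~\ref{sec_appendix}, is also the step that gives the optimal variational distribution of \citet{Titsias}. For general reference measures, \citet[Proposition~3.12]{BHH} determine the KL projections, in both directions, onto the measures with a prescribed conditional, and their proof contains a decomposition of the same type. The chain rule used for GP-mPCA is standard for GPs \citep{Matthews}. \citet[Theorem~1]{LKS} use the same extension by the prior conditional to reduce a different optimization problem to the training inputs.

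These results concern the choice of a single distribution, whereas PCA chooses $I$ distributions coupled by a rank constraint. What we add is the observation that for Gaussians the projection is given by a substitution. It therefore respects the rank constraint and can be applied to all $I$ distributions at once.

\section{Conclusion}

We proved the equivalence theorem for GP-PCA by substituting the conditional mean of the prior into a Gaussian density. One divergence identity shows that the two problems have the same infimum and corresponding optimal fits, for every rank. Their optimal subspaces correspond one to one under $\cL$ whenever $L$ does not exceed the rank of the data, and this condition cannot be relaxed.

\appendix
\section{Proof of Lemma~\ref{lemma_main}}
\label{sec_appendix}

Make the invertible affine change of variables from $(\vf,\vf_+)$ to $(\vf,\veps)$, where $\veps=\vf_+-\vm(\vf)$. Its Jacobian determinant is one. In these variables,
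\begin{equation*}
    (\cL p)(\vf,\veps)=p(\vf)\,\cN(\veps\mid\vzero,\vC),
    \qquad
    (\cR Q)(\vf)\propto Q(\vf,\veps)\big|_{\veps=\vzero}.
\end{equation*}
On log-densities, $\cL$ adds a fixed strictly concave quadratic in $\veps$, and $\cR$ sets $\veps=\vzero$. Both operations are affine on all quadratics, both preserve strict concavity, and $\cR\cL$ is the identity modulo constants. This proves the first assertion.

Sort the terms of the quadratic $\log Q$ into those in $\vf$ alone, the mixed terms, and those in $\veps$ alone. The first group is $\log\cR Q$ up to a constant. Hence
\begin{equation*}
    \log\frac{\cL p}{Q}=\log\frac{p(\vf)}{(\cR Q)(\vf)}+\veps\T\vB\vf+c(\veps),
\end{equation*}
where the matrix $\vB$ and the polynomial $c$ do not depend on $p$. Under $\cL p$, the vector $\vf$ has law $p$, and $\veps\sim\cN(\vzero,\vC)$ is independent of $\vf$. The mixed term therefore has mean zero, and taking expectations gives
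\begin{equation*}
    \KL{\cL p}{Q}=\KL{p}{\cR Q}+\mathbb{E}[c(\veps)].
\end{equation*}
The last term does not depend on $p$. Choosing $p=\cR Q$ shows that it equals $\KL{\cL\cR Q}{Q}$, which proves Eq.~\eqref{eq_identity}. \qed

\end{document}
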